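# Instance-Specific Certificates from Every Level of Sherali–Adams in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A heuristic for correlation clustering or max-cut can be certified on a given input by computing a bound on the optimum. On sparse graphs, the triangle packing LP gives such a bound in near-linear time. The Sherali–Adams hierarchy gives stronger bounds, but its $k$-th level has size $n^{\Theta(k)}$ even on sparse graphs. We show that this growth in the exponent can be avoided. For fixed $k$ and $\varepsilon$, we give a deterministic algorithm whose certificate is, on every instance, at least as good as level $k$, up to an $\varepsilon$-fraction of the total weight. It runs in time $O(n\log n)$ on graph classes of bounded expansion, and in time $O(n^{1+\delta})$ for every $\delta>0$ on nowhere dense classes. It applies to every weighted constraint satisfaction problem with fixed alphabet and arity. The key step is a locality theorem for all graphs: consistent distributions on small weakly reachable sets can be turned into a full Sherali–Adams solution of nearly the same value. We also prove an unconditional converse. On any subgraph-closed class that is not nowhere dense, weight-independent LPs of fixed polynomial size cannot match all levels.

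## 1. Introduction

Large instances of correlation clustering (CC; Bansal et al., 2004) and MAX CUT are usually solved by heuristics. To judge a solution, one computes a bound on the optimum of the same input. The quotient of the two is an *instance-specific approximation ratio*. The bound must be strong, and it must be cheap to compute.

Lüderssen, Bercea and Neumann (2026) obtain bounds from the triangle packing LP in near-linear time on sparse graphs, using multiplicative weight updates (MWU). They ask whether one can do better than this LP. Triangles are only the first obstruction: the LP misses longer odd cycles, and it underestimates the loss on a $K_5$. The standard way to capture more is the hierarchy of Sherali and Adams (1990). Its third level implies the triangle bound. Its $k$-th level implies every bound obtained by packing subgraphs on $k$ vertices, and it also reasons about far-apart vertices. However, it has variables for all $\binom nk$ vertex sets, however sparse the input is. We therefore ask: *On sparse graphs, can every fixed level of the hierarchy be matched in near-linear time?*

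**Our contributions.** We show that it can. Normalize the total weight to $1$, and let $\mathsf{SA}_k$ be the level-$k$ upper bound. For fixed $k$ and $\varepsilon$, we deterministically compute an explicit certificate for a number $U$ with
$$\mathsf{OPT}\le U\le \mathsf{SA}_k+\varepsilon$$
(Theorem 3). This holds for each instance, and for all weighted constraint satisfaction problems (CSPs) of fixed alphabet and arity. The running time is $n\log n$ times a polynomial in a weak coloring number of the graph, which is a distance-$r$ analogue of degeneracy.

For CC on incomplete graphs and for MAX CUT, the time is near-linear under bounded expansion, polylogarithmic degree, or a bounded degree moment of order above one. It is almost linear on every nowhere dense class (Corollary 4). These families include expanders and graphs with vertices of very high degree. To our knowledge, no algorithm with an exponent independent of $k$ was known to give this guarantee, even on graphs of bounded degree.

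The algorithm rests on a locality theorem (Theorem 5). Fix any graph and any vertex order. Keep only the variables of small sets that are weakly reachable from a single vertex within $r$ steps. For an $r$ that does not depend on the graph, this LP is as strong as level $k$, up to $\varepsilon$.

Finally, we determine how far LPs of this size can go (Theorem 9). A subgraph-closed class has weight-independent LPs of almost linear size matching all levels if and only if it is nowhere dense. For every other such class, no fixed polynomial size suffices.

The results have two limitations. The error is additive, so for disagreements it becomes multiplicative only when the level-$k$ bound is a constant fraction of the edges. The constants also grow very quickly with $k$ and $1/\varepsilon$, and we make no claim of practical speed.

**Related Work.** Veldt (2022) and Lüderssen et al. (2026) compute triangle-based certificates. For *complete* signed graphs, García-Soriano and Schohn (2026) compute near-optimal dual solutions of the cluster LP in polynomial time, and Azizeddin and Kipouridis (2027) show that its integrality gap is $4/3$. These algorithms do not cover incomplete graphs or MAX CUT. The basic SDP can be approximated in near-linear time (Arora and Kale, 2007; Steurer, 2010). It is incomparable with $\mathsf{SA}_k$ on individual instances: for MAX CUT on one triangle it certifies $9/4$ edges rather than $2$.

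In the worst case, constant levels of Sherali–Adams are no better than the basic LP (Charikar et al., 2009; Ghosh and Tulsiani, 2018). The basic LP also governs constant-time algorithms on bounded-degree CSPs (Yoshida, 2011). On particular instances the hierarchy is much stronger. For example, it converges to the optimum on minor-free and, more generally, pliable classes (Romero et al., 2023).

Kuhn et al. (2006) proved that packing and covering LPs are local. Nowhere denseness is the boundary for first-order model checking on subgraph-closed classes (Grohe et al., 2017). Gajarský et al. (2018) used bounded expansion to obtain small LPs for independent sets of fixed size. We credit the sources of our proof techniques where we use them.

## 2. Preliminaries

Let $G=(V,E)$ have $n$ vertices and $m$ edges, and write $[q]=\{1,\dots,q\}$. Throughout, $k,q\ge2$ and $0<\varepsilon\le1$. Running times count arithmetic operations, including exponentials.

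**CSPs.** An *instance on $G$* has one variable $x_v\in[q]$ per vertex and a set of constraints with distinct scopes. Each scope $e$ is a clique of $G$ with at most $k$ vertices. It has a payoff $f_e:[q]^e\to[0,1]$ and a weight $w_e\ge0$, and $\sum_e w_e=1$. The value of $x$ is $\sum_e w_ef_e(x_e)$, and $\mathsf{OPT}$ is the largest value. MAX CUT is the case $q=2$ with payoffs $\mathbf 1[x_u\ne x_v]$.

**Sherali–Adams.** Let $\mathcal F$ be a family of vertex sets that is closed under subsets and contains all scopes. A *pseudo-distribution on $\mathcal F$* gives each $T\in\mathcal F$ a distribution $\mu_T$ on $[q]^T$, such that $\mu_{T'}$ is the marginal of $\mu_T$ whenever $T'\subseteq T$. Its value is $\operatorname{val}(\mu)=\sum_e w_e\mathbb E_{\mu_e}f_e$. It has *level $k$* if $\mathcal F$ consists of all sets of size at most $k$. The largest value at level $k$ is $\mathsf{SA}_k$.

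**Correlation Clustering.** Here each edge has a sign. A partition of $V$ *agrees* with a positive edge inside a part and with a negative edge between parts. Let $\mathsf{OPT}_{\rm AG}$ be the largest number of agreements and let $\mathsf{OPT}_{\rm DIS}=m-\mathsf{OPT}_{\rm AG}$. Let $\mathsf{SA}^{\rm CC}_k$ be the largest expected number of agreements over consistent distributions on the partitions of all sets of size at most $k$. The following relations are standard.

**Lemma 1.** *Let $G$ be a signed graph.*

1. *Give weights $z_H\ge0$ to subgraphs $H$ with at most $k$ vertices, with total weight at most $1$ on each edge. Then $m-\mathsf{SA}^{\rm CC}_k\ge\sum_H z_H\mathsf{OPT}_{\rm DIS}(H)$. The analogous statement holds for the uncut edges in MAX CUT.*
2. *Let $I_q$ be the uniformly weighted CSP that asks for equal labels on positive edges and different labels on negative edges. Then $\mathsf{OPT}_{\rm AG}\le m\,\mathsf{OPT}(I_q)+m/q$ and $m\,\mathsf{SA}_k(I_q)\le\mathsf{SA}^{\rm CC}_k$.*

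**Moments.** A *moment vector* $y$ has a real entry $y_{T,a}$ for each nonempty $T\in\mathcal F$ and each $a\in[q-1]^T$. The entry stands for $\Pr[x_T=a]$. The indicators of these events and the constant $1$ are linearly independent, and they span all functions of any one set in $\mathcal F$.

For $b\in[q]^T$, expand $\mathbf 1[x_T=b]$ using $\mathbf 1[x_v=q]=1-\sum_{i<q}\mathbf 1[x_v=i]$. This expresses $\Pr[x_T=b]$ as an affine function $p_{T,b}(y)$ with at most $q^{|T|}$ terms, each with coefficient $\pm1$. Normalization and consistency hold identically in $y$. Hence pseudo-distributions are exactly the vectors with all $p_{T,b}(y)\ge0$. The value is also an affine function $\operatorname{val}(y)$. Let $y^{\rm u}$ be the moment vector of the uniform distribution.

Small violations can be repaired by mixing, as in Raghavendra and Steurer (2009).

**Lemma 2.** *Suppose that all sets in $\mathcal F$ have size at most $t$, and that all $p_{T,b}(y)\ge-\delta$ for some $\delta\ge0$. Then $y'=(y+q^t\delta y^{\rm u})/(1+q^t\delta)$ is a pseudo-distribution, and $\operatorname{val}(y')\ge\operatorname{val}(y)-q^t\delta$.*

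**Sparse Graphs.** Fix a linear order on $V$. A vertex $u$ is *weakly $r$-reachable* from $v$ if it is the smallest vertex on some $v$–$u$ path of length at most $r$ (Kierstead and Yang, 2003). Let $W_r(v)$ be the set of these vertices, which includes $v$, and let $c_r=\max_v|W_r(v)|$. If the maximum degree is $\Delta$, then $c_r\le(\Delta+1)^r$ for every order.

A class has *bounded expansion* if, for each $r$, its graphs have orders with $c_r=O(1)$ (Zhu, 2009). Such orders can be found in linear time (Dvořák, 2013).

The *$p$-subdivision* of a graph replaces each edge by a path with $p$ inner vertices. A class is *nowhere dense* if for every $p\ge0$ there is an $N$ such that none of its graphs contains the $p$-subdivision of $K_N$ (Nešetřil and Ossona de Mendez, 2012). On such a class, for fixed $r$ and $\delta>0$, an order with $c_r=O(n^\delta)$ can be found in time $O(n^{1+\delta})$ (Grohe et al., 2017).

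## 3. Certificates as Strong as Sherali–Adams

We first define a small LP and solve it. We then compare it with the hierarchy. All proofs are in Appendix A.

### 3.1. Upper Bound Through MWU on a Local LP

**The Local LP.** For $r\ge k$, let
$$\mathcal F_r=\{T:\ |T|\le r\text{ and }T\subseteq W_r(v)\text{ for some }v\}.$$
This family has at most $(2c_r)^rn$ members. It contains each scope $e$, because $e\subseteq W_1(\max e)$. Let $\mathsf{LOC}_r$ be the largest value of a pseudo-distribution on $\mathcal F_r$.

**Certificates.** Let $\mathcal I$ be the set of pairs $(T,b)$ with $T\in\mathcal F_r$ and $b\in[q]^T$. A *certificate* is any vector $\lambda\in\mathbb R_{\ge0}^{\mathcal I}$. Put
$$L_\lambda(y)=\operatorname{val}(y)+\sum_{i\in\mathcal I}\lambda_ip_i(y),$$
and let $U(\lambda)$ be the constant term of $L_\lambda$ plus the sum of its positive linear coefficients. A pseudo-distribution $y$ has entries in $[0,1]$, so $\operatorname{val}(y)\le L_\lambda(y)\le U(\lambda)$. Thus
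$$\mathsf{OPT}\le\mathsf{SA}_r\le\mathsf{LOC}_r\le U(\lambda).$$
To check a certificate, one only has to collect the coefficients of $L_\lambda$. Its validity does not depend on how accurately $\lambda$ was computed.

**The Algorithm.** Algorithm 1 gives each constraint a weight that is exponential in its violation. It then maximizes $L_\lambda$ over the unit cube and takes a small step towards the maximizer. This is the method of Frank and Wolfe (1956) applied to an exponential penalty. As in Lüderssen et al. (2026), all weights are updated in each iteration.

---

**Algorithm 1** MWU for the Local LP, with accuracy $\eta\in(0,1]$

1. Compute the sets $W_r(v)$, the family $\mathcal F_r$ and the index set $\mathcal I$.
2. Set $Q\leftarrow q^r$, $\ \beta\leftarrow Q\ln(|\mathcal I|+1)/\eta$, $\ \tau\leftarrow\eta/(Q^3\beta)$ and $y\leftarrow y^{\rm u}$.
3. Set $\lambda_i\leftarrow Qe^{-\beta p_i(y)}\big/\big(1+\sum_{j\in\mathcal I}e^{-\beta p_j(y)}\big)$ for all $i\in\mathcal I$.
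4. Let $z$ be the $0/1$ vector that marks the positive linear coefficients of $L_\lambda$.
5. If $L_\lambda(z)\le L_\lambda(y)+\eta$, **return** $(\lambda,y)$.
6. Set $y\leftarrow y+\tau(z-y)$ and go to Line 3.

---

**Guarantees and Overview of the Analysis.** Our main result is the following. Its hidden constants depend only on $k$, $q$ and $\varepsilon$.

**Theorem 3.** *For all $k,q,\varepsilon$ there is an $r$ with the following property. Given any instance and any vertex order, Algorithm 1 with $\eta=\varepsilon/4$ runs in time $O(c_r^{\,r}\,n\log n)$ and returns a certificate $\lambda$ with*
$$\mathsf{OPT}\le U(\lambda)\le\mathsf{SA}_k+\varepsilon.$$
*Its output also determines a level-$k$ pseudo-distribution of value at least $U(\lambda)-\varepsilon$. The distribution on any given set of $k$ vertices can be computed in time $O(c_r^{O(1)}\log n)$.*

For CC and MAX CUT this gives the following.

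**Corollary 4.** *Fix $k$ and $\varepsilon$. Given a signed graph, one can deterministically compute a certified bound $\mathrm{LB}$ with*
$$m-\mathsf{SA}^{\rm CC}_k-\varepsilon m\ \le\ \mathrm{LB}\ \le\ \mathsf{OPT}_{\rm DIS}$$
*within the following running times:*

1. *$O(n\log n)$ on every class of bounded expansion;*
2. *$O(n^{1+\delta})$, for each $\delta>0$, on every nowhere dense class;*
3. *$n\operatorname{polylog}n$ if the maximum degree is $\operatorname{polylog}n$;*
4. *$O(m+n\log n)$ if $\sum_v\deg(v)^{1+\gamma}\le Km$ for fixed $\gamma,K>0$.*

*The analogous statement holds for the uncut edges in MAX CUT.*

The resulting instance-specific ratios are $\mathrm{ALG}/\mathrm{LB}$ for disagreements (when $\mathrm{LB}>0$) and $\mathrm{ALG}/(m-\mathrm{LB})$ for agreements and cuts. By Lemma 1, no packing of subgraphs on $k$ vertices improves on $\mathrm{LB}$ by more than $\varepsilon m$.

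Theorem 3 follows from two statements. The first is the locality theorem, which makes no sparsity assumption.

**Theorem 5.** *Let $J=\big\lceil(2^{k(k+6)+1}q^{3k}/\varepsilon)^{3^k}\big\rceil$ and $r=k(2k)^J$. For every graph, every vertex order and every instance,*
$$\mathsf{LOC}_r\le\mathsf{SA}_k+\varepsilon.$$

The second is the convergence of the solver.

**Lemma 6.** *For fixed $r,q,\eta$, Algorithm 1 runs in time $O(c_r^{\,r}n\log n)$. From its output one obtains, within the same time, a pseudo-distribution $\mu$ on $\mathcal F_r$ with $\operatorname{val}(\mu)\ge U(\lambda)-2\eta$.*

### 3.2. Locality Through Gluing Along Forests

Fix a pseudo-distribution $\mu$ on $\mathcal F_r$. To prove Theorem 5, we must assign a distribution to every set $S$ of at most $k$ vertices, consistently across all such sets. We do so by gluing the distributions of $\mu$ along small forests.

**Skeletons.** A *$\rho$-skeleton* of a nonempty set $S$ is a family $C=(C_v)_{v\in S}$ such that:

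- $v\in C_v\subseteq W_\rho(v)$ and $|C_v|\le\rho$ for all $v\in S$;
- for all $u,v\in S$, the set $C_u\cap C_v$ is an initial segment of both $C_u$ and $C_v$ in the vertex order.

Thus the sets $C_v$ are root paths in a forest. We write $C\subseteq C'$ if $C_v\subseteq C'_v$ for all $v$. For nonempty $T\subseteq S$, the restriction $C|_T=(C_v)_{v\in T}$ is a $\rho$-skeleton of $T$.

**Gluing.** Let $\rho\le r$, so that each $C_v$ belongs to $\mathcal F_r$. For $z\in C_v$, let $\operatorname{anc}(z)=\{z'\in C_v:z'<z\}$. By the second condition, this set does not depend on $v$. Go through $\bigcup_vC_v$ in increasing order, and draw each $x_z$ from $\mu_{\operatorname{anc}(z)\cup\{z\}}$ conditioned on $x_{\operatorname{anc}(z)}$. Call the resulting law $P_C$, and let $\nu(C)$ be its marginal on $S$. This is the usual junction tree construction.

Different sets $S$ use different skeletons, so their distributions need not agree. We compare two skeletons by placing both inside a third one at a larger scale.

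**Lemma 7.** *Let $|S|\le k$. Suppose that $v\in D_v\subseteq W_\rho(v)$ and $|D_v|\le2\rho$ for all $v\in S$. Then $S$ has a $2k\rho$-skeleton $C$ with $D_v\subseteq C_v$ for all $v\in S$.*

Enlarging a skeleton may change the shape of its forest, and this can happen any number of times. The central lemma says that the glued distribution nevertheless changes little in an average step.

**Lemma 8.** *Let $|S|\le k$, and let $C^1\subseteq\dots\subseteq C^{J+1}$ be $r$-skeletons of $S$. For every $a\in[q]^S$,*
$$\frac1J\sum_{j=1}^J\big|\nu(C^{j+1})(a)-\nu(C^j)(a)\big|\le2^{k(k+6)}J^{-1/3^k}.$$

To prove Theorem 5, we let each set $S$ grow its skeleton over $J$ scales. At each scale it picks the enlargement that changes its distribution the most. By Lemma 8, at a typical scale *no* enlargement changes it much. By Lemma 7, the distributions of $S$ and of its subsets then nearly agree. Averaging over the scales and applying Lemma 2 gives exact consistency.

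**Comparison to Existing Gluing Arguments.** Charikar et al. (2009) and Ghosh and Tulsiani (2018) build Sherali–Adams solutions on specially constructed, locally tree-like instances. They cut the instance into pieces of small diameter and treat the pieces independently. In our setting the instance is arbitrary, and a vertex of high degree can put all vertices within distance two of each other. We must therefore condition on shared vertices, and the set of shared vertices changes with the scale. Lemma 8 controls this effect. Its martingale step is related to the conditioning argument of Barak et al. (2011). The main additional step is the comparison of forests with different shapes (Claim 11).

## 4. Nowhere Denseness Is Necessary

Consider *signed MAX CUT*, that is, CC with two clusters. An instance on $G$ has weights $w_e$ and signs $s_e\in\{\pm1\}$. The value of $x\in\{\pm1\}^V$ is $\sum_{uv\in E}w_{uv}(1+s_{uv}x_ux_v)/2$.

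A *$(k,\varepsilon)$-formulation* for $G$ is a polytope $P\subseteq\mathbb R^E$ that contains all vectors $(x_ux_v)_{uv\in E}$ and satisfies
$$\max_{\xi\in P}\sum_ew_e\frac{1+s_e\xi_e}2\le\mathsf{SA}_k+\varepsilon$$
for every choice of weights and signs. Its *size* is the least number of inequalities in an LP whose feasible region projects onto $P$. The polytope may depend on $G$ in any way.

**Theorem 9.** *Let $\mathcal C$ be a class of graphs that is closed under subgraphs.*

1. *If $\mathcal C$ is nowhere dense, then for all $k$, $\varepsilon$ and $\delta>0$, its graphs have $(k,\varepsilon)$-formulations of size $O(n^{1+\delta})$.*
2. *Otherwise, for every integer $d\ge1$ there are $k$ and $\varepsilon$ such that infinitely many graphs in $\mathcal C$ have no $(k,\varepsilon)$-formulation of size at most $n^d$.*

Part 2 adapts the random restriction method of Chan et al. (2016). Since $1$-subdivisions of cliques have arboricity at most two, bounded arboricity is not enough for Part 1, although it suffices for the triangle LP.

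## 5. Conclusion

On sparse graphs, each fixed level of the Sherali–Adams hierarchy can be matched, instance by instance, by a certificate of almost linear size that is found in almost linear time. Among subgraph-closed classes, weight-independent LPs achieve this size exactly on the nowhere dense ones.

Two questions remain. Our bound on $r$ is triply exponential in $k$, and we do not know its true growth. We also do not know whether the error $\varepsilon m$ can be replaced by $\varepsilon\,\mathsf{OPT}_{\rm DIS}$. That would require certificates that handle long cycles.

# A. Proofs

## A.1. Proofs of Lemmas 1 and 2

*Lemma 1.* Take an optimal level-$k$ solution, and let $\pi_e$ be the probability that edge $e$ is violated. The solution gives a true distribution on the vertices of each $H$, so $\sum_{e\in H}\pi_e\ge\mathsf{OPT}_{\rm DIS}(H)$. Multiplying by $z_H$ and summing proves Part 1. The argument for cuts is the same.

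For Part 2, give each cluster of an optimal partition an independent uniform label in $[q]$. Each agreement is lost with probability at most $1/q$, which proves the first inequality. For the second, replace every labeling by its partition into label classes. This preserves consistency and agreements. ∎

*Lemma 2.* We have $p_{T,b}(y^{\rm u})\ge q^{-t}$, so $p_{T,b}(y')\ge0$. Since $\operatorname{val}$ is affine,
$$\operatorname{val}(y)=\operatorname{val}(y')+q^t\delta\big(\operatorname{val}(y')-\operatorname{val}(y^{\rm u})\big).$$
Both values in the parentheses lie in $[0,1]$. ∎

## A.2. Proof of Theorem 5

We first record three properties of gluing.

**Claim 10.** *Let $C$ be an $r$-skeleton of $S$, and write $Z_T=\bigcup_{v\in T}C_v$.*

1. *Under $P_C$, each $x_{C_v}$ has law $\mu_{C_v}$.*
2. *For nonempty $T\subseteq S$, the marginal of $P_C$ on $Z_T$ is $P_{C|_T}$.*
3. *For $A_1,A_2\subseteq S$, the vectors $x_{Z_{A_1}}$ and $x_{Z_{A_2}}$ are independent given $x_{Z_{A_1}\cap Z_{A_2}}$.*

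*Proof.* Along $C_v$, the process is the chain rule for $\mu_{C_v}$. This proves Part 1, and it shows that we only condition on events of positive probability. The probability of an outcome is the product of the factors $\mu(x_z\mid x_{\operatorname{anc}(z)})$. Each set $Z_T$ is closed under taking ancestors. Summing out the other variables in decreasing order therefore proves Part 2.

For Part 3, apply Part 2 to $A_1\cup A_2$. Each remaining factor involves only variables of $Z_{A_1}$ or only variables of $Z_{A_2}$. Once the shared variables are fixed, the product splits. ∎

### A.2.1. Proof of Lemma 7

Let $Z=\bigcup_vD_v$, so $|Z|\le2k\rho$. Let $H$ be the graph on $Z$ that joins each $v\in S$ to all other vertices of $D_v$. Define
$$C_v=\{z\in Z:\ z\text{ is the smallest vertex on some }v\text{–}z\text{ path in }H\}.$$
Then $D_v\subseteq C_v$ and $|C_v|\le2k\rho$.

Suppose that $z\in C_u\cap C_v$, and that $z'\in C_u$ with $z'\le z$. Concatenate the witnessing paths from $v$ to $z$, from $z$ to $u$, and from $u$ to $z'$. No vertex of this walk is smaller than $z'$, so $z'\in C_v$. Hence the intersections are initial segments.

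It remains to show that $C_v\subseteq W_{2k\rho}(v)$. Every edge of $H$ has an endpoint in $S$, so a path in $H$ has at most $2k$ edges. Each edge of $H$ corresponds to a path in $G$ of length at most $\rho$ whose smallest vertex is the smaller endpoint of that edge. A path witnessing $z\in C_v$ thus expands to a $v$–$z$ walk in $G$ of length at most $2k\rho$ with smallest vertex $z$. This walk contains the required path. ∎

### A.2.2. Proof of Lemma 8

Fix $a\in[q]^S$. For nonempty $A\subseteq S$, let $I_A^j=\bigcap_{v\in A}C_v^j$. These sets increase with $j$. For $B\subseteq A$, define
$$Y^j_{B,A}=P_{C^j}\big[x_B=a_B\ \big|\ x_{I_A^j}\big],\qquad X_A^j=Y^j_{A,A},$$
where $Y^j_{\emptyset,A}=1$. These are $[0,1]$-valued functions of $x_{I_A^j}$.

For all $j$, we view them as random variables on the single space $\Omega_A$ given by $\mu_{I_A^{J+1}}$. If $\emptyset\ne B\subseteq A$, then $I_A^j\subseteq I_B^j$. So $\Omega_A$ is a marginal of $\Omega_B$, and norms can be computed in either space. Claim 10(1) and the tower property give
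$$Y^j_{B,A}=\mathbb E\big[X_B^j\ \big|\ x_{I_A^j}\big]\ \text{ on }\Omega_B,\qquad \nu(C^j)(a)=\mathbb E X_S^j.\tag{1}$$

The next claim reduces a change on $A$ to changes on its proper subsets, even if the forest changes shape.

**Claim 11.** *If $|A|\ge2$, then almost surely*
$$|X_A^{j+1}-X_A^j|\le8\sum_{\emptyset\ne B\subsetneq A}|Y^{j+1}_{B,A}-Y^j_{B,A}|.$$

*Proof.* We first find a partition of $A$ into nonempty sets $A_1,A_2$ such that $C^j_u\cap C^j_v=I^j_A$ for all $u\in A_1$ and $v\in A_2$. Note that $I_A^j$ is an initial segment of every $C^j_v$ with $v\in A$.

If $C^j_u=I^j_A$ for some $u\in A$, take $A_1=\{u\}$. Otherwise, group the vertices $v\in A$ by the smallest element of $C^j_v\setminus I^j_A$. There are at least two groups, since a common smallest element would belong to $I_A^j$. Take one group as $A_1$. Intersections are initial segments, so sets from different groups meet exactly in $I_A^j$.

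Write $Y_B=Y^j_{B,A}$ and $Y'_B=Y^{j+1}_{B,A}$. Let $B_1,B_2$ be the corresponding partition of $A$ for $C^{j+1}$. By Claim 10(3), every $B\subseteq A$ satisfies
$$Y_B=Y_{B\cap A_1}Y_{B\cap A_2},\qquad Y'_B=Y'_{B\cap B_1}Y'_{B\cap B_2}.$$
Now consider the following four quantities:
$$\begin{aligned}
&Y_{A_1}Y_{A_2}=X_A^j,\\
&Y'_{A_1}Y'_{A_2}=\textstyle\prod_{s,t\in\{1,2\}}Y'_{A_s\cap B_t},\\
&Y_{B_1}Y_{B_2}=\textstyle\prod_{s,t\in\{1,2\}}Y_{A_s\cap B_t},\\
&Y'_{B_1}Y'_{B_2}=X_A^{j+1}.
\end{aligned}$$
Let $d=\max_{B\subsetneq A}|Y'_B-Y_B|$. All factors lie in $[0,1]$ and are indexed by proper subsets of $A$. Hence consecutive quantities differ by at most $2d$, $4d$ and $2d$. ∎

For a sequence $X=(X^1,\dots,X^{J+1})$, define its *average step* as
$$\operatorname{av}(X)=\frac1J\sum_{j=1}^J\|X^{j+1}-X^j\|_2.$$

**Claim 12.** *Let $X^j$ be $[0,1]$-valued, and let $Y^j=\mathbb E[X^j\mid\mathcal G_j]$ for increasing $\sigma$-algebras $\mathcal G_j$. For every integer $1\le\ell\le J$,*
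$$\operatorname{av}(Y)\le2\ell\operatorname{av}(X)+2/\sqrt\ell.$$

*Proof.* Split $\{1,\dots,J\}$ into at most $2J/\ell$ intervals of length at most $\ell$. Consider one interval $\{j_0,\dots,j_1\}$. Put $s=\sum_{j=j_0}^{j_1}\|X^{j+1}-X^j\|_2$ and $M^j=\mathbb E[X^{j_0}\mid\mathcal G_j]$.

Conditional expectation is a contraction, so $\|Y^j-M^j\|_2\le s$ for $j_0\le j\le j_1+1$. The increments of the martingale $M$ are orthogonal, so their squared norms sum to at most $1$. By Cauchy–Schwarz,
$$\sum_{j=j_0}^{j_1}\|Y^{j+1}-Y^j\|_2\le2\ell s+\sqrt\ell.$$
Sum over the intervals and divide by $J$. ∎

Let $\theta_s=J^{-1/3^{s-1}}$ and $K_s=2^{(k+6)(s-1)}$. Both are nondecreasing in $s$. We show by induction on $s$ that $\operatorname{av}(X_A)\le K_s\theta_s$ whenever $|A|\le s$.

For $A=\{v\}$ we have $X_A^j=\mathbf 1[x_v=a_v]$ for all $j$, so $\operatorname{av}(X_A)=0$. Now let $|A|=s+1$. Take $\ell=\lceil\theta_s^{-2/3}\rceil$, which is at most $J$ and at most $2\theta_s^{-2/3}$. By (1) and Claim 12, each nonempty $B\subsetneq A$ satisfies
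$$\operatorname{av}(Y_{B,A})\le4K_s\theta_s^{1/3}+2\theta_s^{1/3}\le6K_s\theta_{s+1}.$$
Claim 11 then gives $\operatorname{av}(X_A)\le48\cdot2^kK_s\theta_{s+1}\le K_{s+1}\theta_{s+1}$.

By (1), the left side of Lemma 8 is at most $\operatorname{av}(X_S)\le K_k\theta_k\le2^{k(k+6)}J^{-1/3^k}$. ∎

### A.2.3. Constructing the Level-$k$ Solution

Let $\mu$ be any pseudo-distribution on $\mathcal F_r$. Define the scales $r_j=k(2k)^{j-1}$, so that $r_{J+1}=r$.

**Growing the skeletons.** For each nonempty $S$ with $|S|\le k$, we define $r_j$-skeletons $C^j(S)$. If $S$ is a clique, let $C_v^1(S)=\{u\in S:u\le v\}$. Otherwise let $C_v^1(S)=\{v\}$. Both choices are $k$-skeletons.

Given $C^j(S)$, let $C^{j+1}(S)$ maximize $\|\nu(C)-\nu(C^j(S))\|_1$ over all $r_{j+1}$-skeletons $C\supseteq C^j(S)$. Ties are broken by a fixed rule. There is at least one candidate, namely $C^j(S)$ itself. Call the maximum $\sigma_j(S)$. Summing Lemma 8 over $a$ gives
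$$\frac1J\sum_{j=1}^J\sigma_j(S)\le\sigma:=q^k2^{k(k+6)}J^{-1/3^k}.\tag{2}$$
Define $\bar\nu_S=\frac1J\sum_{j=1}^J\nu(C^j(S))$.

If $S$ is a clique, then $S\subseteq C^j_{\max S}(S)$ for all $j$. In that case Claim 10(1) gives $\bar\nu_S=\mu_S$.

**Approximate consistency.** Let $\emptyset\ne T\subseteq S$ and $j\le J$. Put $D_v=C^j_v(S)\cup C^j_v(T)$ for $v\in T$, and $D_v=C_v^j(S)$ for $v\in S\setminus T$. Lemma 7 gives an $r_{j+1}$-skeleton $C$ of $S$ with $C\supseteq C^j(S)$ and $C|_T\supseteq C^j(T)$. By the definition of $\sigma_j$,
$$\|\nu(C)-\nu(C^j(S))\|_1\le\sigma_j(S),\qquad\|\nu(C|_T)-\nu(C^j(T))\|_1\le\sigma_j(T).$$
By Claim 10(2), $\nu(C|_T)$ is the marginal of $\nu(C)$ on $T$. Taking marginals does not increase $\ell_1$-distance. Averaging over $j$ and using (2), we find that the marginal of $\bar\nu_S$ on $T$ is within $\ell_1$-distance $2\sigma$ of $\bar\nu_T$.

**Exact consistency.** Define a level-$k$ moment vector by $y_{T,a}=\bar\nu_T(a)$. Every subset of a scope is a clique, so $\operatorname{val}(y)=\operatorname{val}(\mu)$.

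Evaluating $p_{S,b}$ at the true moments of $\bar\nu_S$ gives $\bar\nu_S(b)\ge0$. Each of its at most $q^k$ terms changes by at most $2\sigma$ when we evaluate it at $y$ instead. So $p_{S,b}(y)\ge-2q^k\sigma$. Lemma 2 with $\delta=2q^k\sigma$ yields a level-$k$ pseudo-distribution of value at least
$$\operatorname{val}(\mu)-2q^{2k}\sigma\ge\operatorname{val}(\mu)-\varepsilon,$$
where the inequality follows from the choice of $J$. Taking $\mu$ optimal proves Theorem 5. ∎

## A.3. Proof of Lemma 6

Let $Z(y)=1+\sum_{i\in\mathcal I}e^{-\beta p_i(y)}$, and consider the potential
$$\Phi(y)=\operatorname{val}(y)-\frac Q\beta\ln Z(y).$$
Let $\pi$ be the distribution with $\pi_i=\lambda_i/Q$ on $\mathcal I$ and with mass $1/Z(y)$ on an extra index $0$, for which $p_0\equiv0$. Its entropy is $H(\pi)=\beta\sum_i\pi_ip_i(y)+\ln Z(y)$, and $H(\pi)\le\ln(|\mathcal I|+1)$. Hence
$$L_\lambda(y)=\Phi(y)+\frac Q\beta H(\pi)\le\Phi(y)+\eta.\tag{3}$$

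Let $\delta=\max(0,\max_i(-p_i(y)))$. Then $Z(y)\ge e^{\beta\delta}$. Lemma 2 gives a pseudo-distribution $\mu$ on $\mathcal F_r$ with
$$\Phi(y)\le\operatorname{val}(y)-Q\delta\le\operatorname{val}(\mu)\le1.\tag{4}$$
At termination, (3) and (4) give
$$U(\lambda)=L_\lambda(z)\le L_\lambda(y)+\eta\le\operatorname{val}(\mu)+2\eta.$$

**Number of Iterations.** The vector $y$ stays in the unit cube, so $|p_i(z)-p_i(y)|\le Q$ for all $i$. Consider $\varphi(t)=\Phi(y+t(z-y))$ in an iteration that does not terminate. We have $\varphi'(0)=L_\lambda(z)-L_\lambda(y)>\eta$. The second derivative is $-Q\beta$ times a variance of the numbers $p_i(z)-p_i(y)$, so $\varphi''\ge-Q^3\beta$. The step therefore increases $\Phi$ by at least
$$\tau\eta-\frac{\tau^2Q^3\beta}2=\frac{\eta^2}{2Q^3\beta}.$$
Initially $\Phi\ge-\eta\ge-1$, and $\Phi\le1$ throughout by (4). So there are at most $1+4Q^4\ln(|\mathcal I|+1)/\eta^3=O(\log n)$ iterations.

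**Time Complexity.** To find the sets $W_r(v)$, run a breadth-first search of depth $r$ from each $u$, restricted to vertices that are at least $u$. A vertex $v$ is visited $|W_r(v)|$ times. Since $m\le c_rn$, this takes time $O(c_r^2n)$. Listing and sorting $\mathcal F_r$ takes time $O(c_r^{\,r}n\log n)$. Each iteration takes time $O(Q|\mathcal I|)=O(c_r^{\,r}n)$. ∎

## A.4. Proofs of Theorem 3 and Corollary 4

*Theorem 3.* Take $r$ from Theorem 5 with accuracy $\varepsilon/2$. Lemma 6 gives the running time and a pseudo-distribution $\mu$ with $\operatorname{val}(\mu)\ge U(\lambda)-\varepsilon/2$. Appendix A.2.3 turns $\mu$ into a level-$k$ pseudo-distribution of value at least $U(\lambda)-\varepsilon$. In particular, $U(\lambda)\le\mathsf{SA}_k+\varepsilon$.

The distribution on a set $S$ depends only on the distributions $\bar\nu_T$ with $T\subseteq S$. Each set $T$ has at most $(2c_r)^{rk}$ skeletons at each scale. We can therefore compute $\bar\nu_T$ by enumeration, with $O(\log n)$ time per lookup in $\mu$. ∎

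*Corollary 4.* Apply Theorem 3 to $I_q$ with $q=\lceil2/\varepsilon\rceil$ and accuracy $\varepsilon/2$. Return $\mathrm{LB}=m(1-U(\lambda)-1/q)$. Lemma 1(2) gives both inequalities. For MAX CUT, use $q=2$ and return $m(1-U(\lambda))$.

Parts 1–3 follow from the orders described in Section 2. In Part 2, use an order with $c_r=O(n^{\delta/(2r)})$.

For Part 4, delete all edges at vertices of degree greater than $\Delta=(2K/\varepsilon)^{1/\gamma}$. This removes at most $Km/\Delta^\gamma=\varepsilon m/2$ edges. Deleting an edge does not increase $\mathsf{OPT}_{\rm DIS}$, and it lowers the level-$k$ disagreement bound by at most $1$. Now apply Part 1, with accuracy $\varepsilon/2$, to the remaining bounded-degree graph. ∎

## A.5. Proof of Theorem 9

For Part 1, take $q=2$ and project the local LP onto the expectations of the products $x_ux_v$. Its feasible region does not depend on the weights or signs. By Theorem 5, the projection is a $(k,\varepsilon)$-formulation. Its size is $O(c_r^{\,r}n)$, which is $O(n^{1+\delta})$ for a suitable order.

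For Part 2, there is a $p$ such that $\mathcal C$ contains the $p$-subdivision $G_N$ of $K_N$ for every $N$. Its branch vertices are $1,\dots,N$, and it has $n\le(p+1)N^2$ vertices. Set
$$D=2d+1,\qquad h=2D+1,\qquad k=h+p\binom h2,\qquad \varepsilon=\frac1{8(p+1)\binom h2}.$$
Suppose that $N$ is large and that $G_N$ has a $(k,\varepsilon)$-formulation $P$ of size $R\le n^d$. Then $R+1\le N^D$.

**Valid Inequalities.** On each subdivided edge, make the edge at the larger branch vertex negative and all other edges positive. Extend each $x\in\{\pm1\}^N$ to $G_N$ by giving the inner vertices of a path the value of its smaller branch vertex.

For a set $S$ of $h$ branch vertices, put uniform weights on the edges of the subdivided clique on $S$. A path whose ends have equal values contains a violated edge. The extension of $x$ violates exactly one edge on each such path and no other edge. With $s(x)=\sum_{i\in S}x_i$, it therefore violates $(s(x)^2+h^2-2h)/4$ weighted edges. Since $h$ is odd, the minimum over all assignments is $(h-1)^2/4$.

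The weighted edges span $k$ vertices, so $\mathsf{SA}_k=\mathsf{OPT}$. Hence the affine function that counts violated weighted edges is at least $(h-1)^2/4-1/8$ on $P$. At the extension of $x$, the slack of this inequality is $(s(x)^2-1/2)/4$.

For each $x$, fix a feasible point of the LP that projects to the edge vector of its extension. By Farkas' lemma, as in Yannakakis (1991),
$$s(x)^2-\tfrac12=\sum_{i=0}^R\alpha_{S,i}\,g_i(x),\qquad\alpha_{S,i}\ge0.\tag{5}$$
Here $g_0=1$, and $g_1,\dots,g_R\ge0$ are the slacks of the LP's inequalities. They do not depend on $S$. Discard those that vanish identically, and scale the others to have mean $1$ under the uniform distribution. Taking means in (5) gives $\sum_i\alpha_{S,i}\le h$.

Call $i$ *peaked* if $\max g_i>N^{D+1}$. Evaluating (5) at a maximizer of $g_i$ gives $\alpha_{S,i}\le h^2/N^{D+1}$. So the peaked indices have total coefficient at most $h^2/N$.

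**A Separating Functional.** We use the knapsack functional of Grigoriev (2001). Write $(t)_a=t(t-1)\cdots(t-a+1)$. Define a linear functional $E_t$ on functions of $x_S$ by
$$E_t\big[\mathbf 1[x_i=1\text{ for all }i\in T]\big]=(t)_{|T|}/(h)_{|T|}\qquad(T\subseteq S).$$
For each function, $E_t$ is a polynomial in $t$ of degree at most $h$. For $t=0,\dots,h$, it is the average over all vectors with exactly $t$ entries equal to $1$. By interpolation, two identities follow for every real $t$. First, $E_t[s^2]=(2t-h)^2$. Second, the indicator that fixes $a$ coordinates to $1$ and $b$ others to $-1$ has value $(t)_a(h-t)_b/(h)_{a+b}$.

Take $t=h/2=D+\frac12$. Then $E_t[s^2]=0$, and $E_t$ is nonnegative on every nonnegative function of at most $D$ coordinates. Let $\chi_T=\prod_{i\in T}x_i$ and $\Lambda=\sum_{T\subseteq S}|E_t[\chi_T]|$. The number $\Lambda$ depends only on $h$. Put $\gamma=1/(4h\Lambda)$.

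**Choosing $S$.** Let $i$ be an index that is not peaked. Consider the sets $T\subseteq[N]$ with $|T|\le h$ whose Fourier coefficient satisfies $|\hat g_i(T)|>\gamma$. Choose a maximal family $T_1,\dots,T_\ell$ of them that is linearly independent over $\mathbb F_2$. Its union $B_i$ contains every such set $T$.

We bound $\ell$ by the entropy argument of Impagliazzo et al. (2014). The distribution with density $g_i$ has relative entropy at most $(D+1)\ln N$ with respect to the uniform distribution. Under the uniform distribution, $\chi_{T_1},\dots,\chi_{T_\ell}$ are independent and unbiased. Data processing, subadditivity of entropy and Pinsker's inequality therefore give $\ell\gamma^2/2\le(D+1)\ln N$. Thus $|B_i|\le h\ell=O(\log N)$.

A uniformly random $h$-set meets $B_i$ in more than $D$ elements with probability at most $\binom h{D+1}(|B_i|/N)^{D+1}=o(N^{-D})$. By a union bound, we can fix $S$ such that $|S\cap B_i|\le D$ for all indices $i$ that are not peaked.

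**The Contradiction.** Apply the linear functional $\mathcal L(g)=\sum_{T\subseteq S}\hat g(T)E_t[\chi_T]$ to (5). The left side becomes $-1/2$.

For a peaked index, $|\hat g_i(T)|\le1$ gives $\mathcal L(g_i)\ge-\Lambda$. For any other index, the terms with $T\subseteq S\cap B_i$ sum to $E_t\big[\mathbb E[g_i\mid x_{S\cap B_i}]\big]$, which is nonnegative. The remaining terms sum to at least $-\gamma\Lambda$. Therefore
$$-\frac12\ \ge\ -\frac{\Lambda h^2}N-h\gamma\Lambda\ =\ -\frac{\Lambda h^2}N-\frac14,$$
which is false for large $N$. ∎
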